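# The Price of Coverage-Gap Guarantees for Hyperrectangular Conformal Prediction Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperrectangular conformal region reports one interval for each of $m$ outputs. Schlembach et al. (2026) tighten the weighted Bonferroni predictor `nmtCP` with `WDCP-MT` and `WMax-Rank`. They bound the coverage lost under non-exchangeability through the dimension-wise scores and the maximum ranks, respectively. We show that these guarantees themselves limit the tightening. Consider thresholds on absolute residuals and a fixed significance level $\epsilon<1/2$. As $m$ grows, there are log-concave residuals on which every predictor that satisfies either bound is too wide by a factor of at least $(1-o(1))\log m/\log(1/\epsilon)$ in geometric mean side length. This holds with probability at least $1-\epsilon-o(1)$, for every calibration size. Weakening the second bound from maximum ranks to rank vectors removes the obstacle. A weighted version of Wald's peeling, `WPeel`, satisfies the weaker bound and always lies inside `nmtCP`. If the calibration residuals share a log-concave law and the normalised test weight is at most $\epsilon/(2m)$, its expected factor is at most $1+3.4/\log(1/\epsilon)$. We also determine the exact large-sample minimax factor of each of the three guarantees, for i.i.d. scores with continuous marginals and a log-convex tail profile. Randomised predictors must here meet the guarantee for every seed. The three values are attained by `nmtCP`, `WMax-Rank`, and `WPeel`.

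**Keywords:** Conformal prediction; multi-target regression; non-exchangeability; lower bounds; minimum-volume regions.

## 1. Introduction

Conformal prediction turns a multi-target regressor into a predictor of regions with finite-sample coverage. When the region is a hyperrectangle, a correction method decides how the significance level $\epsilon$ is shared among the $m$ intervals. Such a method should produce small regions, and it should lose little coverage when the data are not exchangeable.

Schlembach et al. (2026) pursue both aims within the reweighting framework of Barber et al. (2023). Their `WDCP-MT` adapts to the marginal distributions of the scores, and their `WMax-Rank` adapts to the dependence between them. Each comes with its own bound on the coverage gap. Their experiments show gains over the weighted Bonferroni predictor `nmtCP`, but leave open how much a better method could gain under the same bounds.

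We answer this question in the worst case. Throughout, the scores are absolute residuals, $\epsilon<1/2$, and size is measured by the geometric mean side length.

- We prove that every predictor satisfying either bound loses a factor of order $\log m$ against the best hyperrectangle on some log-concave residuals, and of order $\sqrt{\log m}$ on some Gaussian residuals (Theorem 1).
- We construct `WPeel`, which needs no calibration split and is always contained in `nmtCP`. Its coverage-gap bound is that of `WMax-Rank` with rank vectors in place of maximum ranks (Theorem 2). For identically distributed log-concave residuals and a normalised test weight of at most $\epsilon/(2m)$, its expected loss is bounded independently of $m$ (Theorem 3).
- We compute the exact large-sample minimax loss under each guarantee, for i.i.d. scores with continuous marginals and a log-convex tail profile (Theorem 4). For a polynomial profile with exponent $\gamma$, the three values are $m^\gamma$, $m^{\gamma-o(1)}$, and less than $e^\gamma$.
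- We show that `WPeel` is also minimax for its guarantee over differentiable extreme-value copulas with polynomially bounded marginal tails. On the max-stable laws in this class, its volume is asymptotically minimal (Theorem 5).

In the last two results, a randomised predictor must meet its guarantee for every value of its seed, as `WDCP-MT` does.

Section 2 fixes the setting and reviews earlier work. Section 3 proves the finite-sample lower bound, Section 4 introduces `WPeel`, and Section 5 states the minimax results. Sections 6 and 7 discuss the findings and conclude. The appendices contain the proofs for Section 5.

## 2. Background

This section describes the predictors, the guarantees, and the measure of size that we compare.

### 2.1. Hyperrectangular Conformal Predictors

Fix an underlying model $\hat{\mathbf f}$ and $\epsilon\in(0,1/2)$. All probabilities are conditional on the training set. Let $\mathbf B^{(i)}\in[0,\infty)^m$ be the vector of absolute residuals of instance $i$. Instances $1,\dots,n$ are used for calibration, and $n+1$ is the test instance.

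A *predictor* is a measurable map from the calibration scores to thresholds $\hat{\mathbf q}\in[0,\infty]^m$. Its region is $\prod_j[\hat f_j-\hat q_j,\hat f_j+\hat q_j]$. Our lower bounds also cover thresholds that depend on the inputs, since the inputs can be taken constant. Vector inequalities are coordinatewise, so the *coverage gap* is $\mathsf P(\mathbf B^{(n+1)}\not\le\hat{\mathbf q})-\epsilon$.

The normalised weights $\tilde w^{(1)},\dots,\tilde w^{(n+1)}\ge0$ are fixed and sum to one. The test weight $\omega=\tilde w^{(n+1)}$ is the largest. Write

$$\mu_n=\sum_{i=1}^n\tilde w^{(i)}\delta_{\mathbf B^{(i)}},\qquad b=\epsilon/m-\omega .$$

Three existing predictors concern us.

- `nmtCP` (Schlembach et al., 2025) takes for $\hat q_j$ the smallest $z$ with $\mu_n(B_j>z)\le b$, or $\infty$ if $b<0$.
- `WDCP-MT` splits the calibration indices into $E$ and $O$. It selects levels with sum at most $\epsilon$ on $E$ and computes weighted quantiles at these levels on $O$.
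- `WMax-Rank`, which builds on Timans et al. (2025), ranks the calibration scores within each dimension and takes the maximum rank of each instance. Let $\hat r$ be the smallest value such that the instances with maximum rank at most $\hat r$ carry weight at least $1-\epsilon$. Then $\hat q_j$ is the $(\hat r+1)$st smallest score in dimension $j$, or $\infty$ if this is undefined.

### 2.2. Non-exchangeability and Three Guarantees

Let $R_j^{(i)}=|\{k\le n+1:B_j^{(k)}\le B_j^{(i)}\}|$ be the transductive ranks. Let $\mathbf R$ be the sequence of the $n+1$ rank vectors, and let $\mathbf A=(\max_jR^{(i)}_j)_{i\le n+1}$. The superscript $\rightleftarrows i$ exchanges the entries $i$ and $n+1$.

For a fixed split, Schlembach et al. (2026, Theorem 1) bound the coverage gap of `WDCP-MT` by

$$\sum_{j=1}^m\sum_{i\in O}\tilde w_O^{(i)}\,\mathsf d_{\mathsf{TV}}\big((\mathbf B_E,\mathbf V_j),(\mathbf B_E,\mathbf V_j^{\rightleftarrows i})\big).\tag{1}$$

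Here $\mathbf B_E$ collects the scores in $E$, $\mathbf V_j=(B_j^{(i)})_{i\in O\cup\{n+1\}}$, and the weights are renormalised over $O\cup\{n+1\}$. The case $E=\emptyset$ covers `nmtCP`. Their Theorem 2 bounds the gap of `WMax-Rank` by

$$\sum_{i=1}^n\tilde w^{(i)}\,\mathsf d_{\mathsf{TV}}(\mathbf A,\mathbf A^{\rightleftarrows i}).\tag{2}$$

Our lower bounds use only cases in which such bounds vanish. We call a predictor

- *margin-valid* if its gap is at most zero whenever the calibration vectors are i.i.d. and each test score $B_j^{(n+1)}$, taken on its own, is independent of them and distributed as $B_j^{(1)}$;
- *max-rank-valid* if its gap is at most zero whenever $\mathbf A$ is exchangeable;
- *rank-valid* if its gap is at most zero whenever $\mathbf R$ is exchangeable.

A randomised predictor, whose seed is independent of the data, has one of these properties if it has it for every seed.

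Any predictor whose gap is always bounded by (1) is margin-valid, because in the stated situation $\mathbf V_j$ is i.i.d. and independent of $\mathbf B_E$. Any predictor whose gap is always bounded by (2) is max-rank-valid, and hence rank-valid. Rank-validity also holds for every predictor that is valid under exchangeability and whose coverage event depends only on $\mathbf R$, as one sees by using the ranks themselves as scores.

### 2.3. The Size of a Prediction Region

Let $\mathsf s(\mathbf q)=(\prod_jq_j)^{1/m}$, with $\mathsf s(\mathbf q)=\infty$ if some $q_j=\infty$. The volume of the region is $(2\mathsf s(\mathbf q))^m$. For a score distribution $P$, let $\mathrm{err}_P(\mathbf q)=P(\mathbf B\not\le\mathbf q)$.

A *profile* is a continuous non-increasing function $D:(0,\infty)\to[1,\infty)$ with $D(t)=1$ for $t\ge1$. We call $\mathbf q\in(0,\infty)^m$ *$D$-regular* for $P$ if

$$\mathrm{err}_P\big(D(t)\,\mathbf q\big)\le t\epsilon\qquad\text{for all }t\in(0,1].\tag{3}$$

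Thus $\mathbf q$ has the required coverage, and $D$ describes how quickly its error falls under inflation. Polynomial tails correspond to $D(t)=t^{-\gamma}$ on $(0,1]$.

Log-concave residuals have a universal profile. For a log-concave probability measure $\nu$, an origin-symmetric convex set $K$, and $x\ge1$, one has $\nu((xK)^c)\le\nu(K^c)^{(x+1)/2}$ (Lovász and Simonovits, 1993; Guédon, 1999). Hence, if the signed residual vector is log-concave, every $\mathbf q\in(0,\infty)^m$ with error at most $\epsilon$ is regular for

$$D_{\rm lc}(t)=1+\frac{2\log(1/t)}{\log(1/\epsilon)},\qquad t\le1.\tag{4}$$

Let $\mathcal Q$ be a class of pairs $(P,\mathbf q)$, and consider a sequence of predictors, one for each $n$. Its *worst-case factor* on $\mathcal Q$ is the infimum of all $c$ such that

$$\mathsf P\big(\mathsf s(\hat{\mathbf q})>c\,\mathsf s(\mathbf q)\big)\to0\quad(n\to\infty)\qquad\text{for every }(P,\mathbf q)\in\mathcal Q,$$

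where the calibration scores are i.i.d. from $P$.

Earlier work on region size falls into two groups. The first uses the values of the scores. It includes minimum-volume set estimation (Scott and Nowak, 2006; Gao et al., 2025), transductive standardisation (Fan and Sesia, 2025), and asymptotically optimal allocation under Boole's inequality (Xu et al., 2025). Its coverage statements assume exchangeable or i.i.d. data.

The second group removes extreme calibration instances in sequence, following Wald (1943) and Tukey (1947). The closest construction to ours is that of Lützow et al. (2026). They apply the removal scheme of Romao et al. (2023) and obtain, for unweighted exchangeable data, a valid hyperrectangle no larger than the Bonferroni one. Peeling and its advantage over Bonferroni are therefore known. To our knowledge, the weighted coverage-gap bound, the dimension-free size bound for peeling, and the minimax results below are new.

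## 3. A Lower Bound for Log-Concave Residuals

Let $Z_1,Z_2,\dots$ be i.i.d. standard Laplace or i.i.d. standard normal, and define $G$ by $\mathsf P(|Z_1|>G(u))=u$. For $m\ge3$, put $g=\lceil m/\log m\rceil$. Let $P_m$ be the law of the absolute values of the log-concave vector

$$(\underbrace{Z_1,\dots,Z_1}_{m-g+1},Z_2,\dots,Z_g).$$

We call the repeated dimensions the *block*. Let $\mathsf s_m^*=\inf\{\mathsf s(\mathbf q):\mathrm{err}_{P_m}(\mathbf q)\le\epsilon\}$.

**Theorem 1** *For fixed $\epsilon$ there is a sequence $\delta_m\to0$ with the following property. For every $n$ and every margin-valid or max-rank-valid predictor, calibrated on i.i.d. scores from $P_m$,*

$$\mathsf P\left(\mathsf s(\hat{\mathbf q})\ge(1-\delta_m)\frac{G(1/m)}{G(\epsilon)}\,\mathsf s_m^*\right)\ge1-\epsilon-\delta_m .$$

*The ratio $G(1/m)/G(\epsilon)$ equals $\log m/\log(1/\epsilon)$ in the Laplace case and is asymptotic to $\sqrt{2\log m}/G(\epsilon)$ in the normal case.*

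**Proof** We may assume that $m$ is large. Write $\hat q_j=G(u_j)$ with $u_j\in[0,1]$, and let $\bar u$ be the mean of $u_j$ over the block. For each guarantee we construct an independent test instance to which it applies. We then show that the error probability $\Pi$ of this instance, conditional on the calibration scores and the seed, satisfies

$$\mathsf E[\Pi]\le\epsilon,\qquad\Pi\ge1-(1-\bar u)^g,\qquad\Pi\ge\max_ju_j-1/g.\tag{5}$$

*Step 1: margin-valid predictors.* Let the $m$ test scores be independent copies of $|Z_1|$. The guarantee applies, and $\Pi=1-\prod_j(1-u_j)$. The AM–GM inequality over the block, which has at least $g$ dimensions, gives (5).

*Step 2: max-rank-valid predictors.* Start with an $(n+1)\times g$ array of independent uniform variables. Let $K$ be the column containing the smallest entry of the last row, and exchange columns $1$ and $K$ in all rows. Apply $G$ to every entry and repeat the first column to form the block.

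Exchanging or repeating columns changes no maximum rank, so $\mathbf A$ is exchangeable and the guarantee applies. Since $K$ depends only on the last row, the calibration scores are still i.i.d. from $P_m$ and independent of the test scores.

The test score in the block is $G$ of the minimum of $g$ uniform variables. Some block dimension has $u_j\ge\bar u$, so $\Pi\ge1-(1-\bar u)^g$. Each other test entry is altered with probability $1/g$, which gives the last inequality in (5).

*Step 3: the size of the region.* Put $\eta=1/\log m$. By Markov's inequality, $\Pi<1-\eta$ with probability at least $1-\epsilon/(1-\eta)$. On this event, (5) gives $\bar u\le\log(1/\eta)/g$ and $\max_ju_j\le1-\eta/2$.

At most $\eta m$ dimensions lie outside the block. Hence at least $(1-2\eta)m$ dimensions satisfy

$$u_j\le u^\circ:=\frac{\log(1/\eta)}{\eta g}=m^{-1+o(1)}.$$

Every dimension has $\hat q_j\ge1-u_j\ge\eta/2$, because the density of $|Z_1|$ is at most one. Since $\eta\log\log m\to0$,

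$$\mathsf s(\hat{\mathbf q})\ge G(u^\circ)^{1-2\eta}(\eta/2)^{2\eta}=(1-o(1))\,G(1/m).$$

*Step 4: a competitor.* Use the threshold $G((1-\eta)\epsilon)$ in the block and $G(\eta\epsilon/g)=O(\log m)$ elsewhere. The error is at most $\epsilon$, so $\mathsf s_m^*\le(1+o(1))G(\epsilon)$. None of the error terms depends on $n$ or on the predictor. ■

Both constructions describe independent instances with a single changepoint, and neither depends on the predictor. Theorem 1 therefore also holds if the guarantee is required only for independent instances, or only on average over the seed. The only joint laws it needs are these two.

## 4. Weighted Peeling

The maximum rank does not record in which dimension an instance is extreme, and Step 2 above exploits this. We now show that retaining the whole rank vector is enough to remove the factor $\log m$.

### 4.1. Implementation of Weighted Peeling

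Let $\mathbf r\ge0$ assign a mass to each instance, with total $|\mathbf r|$. For $0\le h\le|\mathbf r|$, the step $T_{j,h}$ removes mass $h$ from the largest scores in dimension $j$, proportionally among tied scores.

Formally, let $a_i$ be the mass of the instances whose score in dimension $j$ exceeds $B_j^{(i)}$, and let $c_i$ be the mass of those whose score equals it. Then

$$T_{j,h}(\mathbf r)_i=r_i\left(1-\frac{(h-a_i)^+}{c_i}\right)^+,$$

with value zero if $r_i=0$.

> **Algorithm 1: `WPeel`**
>
> **Input:** calibration scores; normalised weights; level $\epsilon$; number of rounds $L\ge1$.
>
> 1. If $b=\epsilon/m-\omega<0$, return $\hat{\mathbf q}=(\infty,\dots,\infty)$.
> 2. Set $r_i\leftarrow\tilde w^{(i)}$ for $i\le n$.
> 3. Repeat $L$ times: for $j=1,\dots,m$, set $\mathbf r\leftarrow T_{j,b/L}(\mathbf r)$.
> 4. Return $\hat q_j=\max\{B_j^{(i)}:r_i>0\}$ for each $j$.

Some mass survives, because $mb<1-\omega$. For distinct scores, sorting and one pointer per dimension give a running time of $O(mn\log n+mL)$.

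Each step depends on the scores only through their ranks and commutes with relabelling the instances. It has three further properties.

- **(P1)** $0\le T_{j,h}(\mathbf r)\le\mathbf r$ and $|T_{j,h}(\mathbf r)|=|\mathbf r|-h$.
- **(P2)** If $\mathbf r\le\mathbf r'$, then $T_{j,h}(\mathbf r)\le T_{j,h}(\mathbf r')$.
- **(P3)** If the set $\{i:B_j^{(i)}>z\}$ has mass $M$ before the step, it has mass $(M-h)^+$ afterwards.

For (P1) and (P3), a class of tied scores retains mass $(a_i+c_i-h)^+-(a_i-h)^+$, and these terms telescope. Property (P2) holds because the defining expression is non-decreasing in $r_i$, $a_i$, and $c_i$.

### 4.2. Coverage Gap of Weighted Peeling

**Theorem 2** *For all weights as in Section 2.1, every $L$, and every joint law of the scores, including laws with ties, `WPeel` satisfies*

$$\mathsf P(\mathbf B^{(n+1)}\not\le\hat{\mathbf q})-\epsilon\le\sum_{i=1}^n\tilde w^{(i)}\,\mathsf d_{\mathsf{TV}}(\mathbf R,\mathbf R^{\rightleftarrows i}).\tag{6}$$

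*In particular, it is rank-valid. Its region is always contained in that of `nmtCP`.*

The proof uses the swapping argument of Barber et al. (2023). The weights steer the peeling, so a swap can change which instances are removed. We control this effect with the principle that an order-preserving map that conserves mass does not enlarge perturbations (Crandall and Tartar, 1980).

**Proof** Both claims are immediate if $b<0$, so let $b\ge0$.

*Step 1: a set of small weight.* Consider mass vectors on all $n+1$ instances. Let $\Phi_{\mathbf R}$ apply the $L$ rounds of Algorithm 1. Let $\Psi_{\mathbf R}$ apply these rounds followed by $T_{1,\omega},\dots,T_{m,\omega}$. Define

$$S(\mathbf R)=\{i:\Psi_{\mathbf R}(\tilde{\mathbf w})_i=0\}.$$

The map $\Psi_{\mathbf R}$ removes mass $mb+m\omega=\epsilon$, so $\sum_{i\in S(\mathbf R)}\tilde w^{(i)}\le\epsilon$.

*Step 2: a missed test instance is removed under every swap.* Algorithm 1 computes $\Phi_{\mathbf R}(\mathbf r^0)$ for $\mathbf r^0=(\tilde w^{(1)},\dots,\tilde w^{(n)},0)$. Suppose that $B_j^{(n+1)}>\hat q_j$. The set $I=\{k:B_j^{(k)}>\hat q_j\}$ then contains $n+1$ and has mass zero under $\Phi_{\mathbf R}(\mathbf r^0)$.

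Fix $i\le n+1$. Since $\omega$ is the largest weight, $\tilde{\mathbf w}^{\rightleftarrows i}\ge\mathbf r^0$, and the two totals differ by $\omega$. By (P1) and (P2), the vector

$$\Phi_{\mathbf R}(\tilde{\mathbf w}^{\rightleftarrows i})-\Phi_{\mathbf R}(\mathbf r^0)$$

is non-negative with total $\omega$. Thus $I$ has mass at most $\omega$ under $\Phi_{\mathbf R}(\tilde{\mathbf w}^{\rightleftarrows i})$. By (P1) and (P3), no mass remains on $I$ after the step $T_{j,\omega}$. Hence $\Psi_{\mathbf R}(\tilde{\mathbf w}^{\rightleftarrows i})_{n+1}=0$, which after relabelling means $i\in S(\mathbf R^{\rightleftarrows i})$.

*Step 3: averaging.* By Step 2, the error probability is at most

$$\sum_{i=1}^{n+1}\tilde w^{(i)}\mathsf P\big(i\in S(\mathbf R^{\rightleftarrows i})\big)\le\mathsf E\Big[\sum_{i\in S(\mathbf R)}\tilde w^{(i)}\Big]+\sum_{i=1}^n\tilde w^{(i)}\mathsf d_{\mathsf{TV}}(\mathbf R,\mathbf R^{\rightleftarrows i}).$$

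Step 1 now gives (6).

*Step 4: containment.* If $\hat q_j>z$, positive mass remains in $\{B_j>z\}$ at the end. By (P3), each of the $L$ steps of dimension $j$ removed $b/L$ from this set. Therefore $\mu_n(B_j>z)>b$, and $z$ cannot be the threshold of `nmtCP`. ■

Since $\mathbf A$ is a function of $\mathbf R$, the bound (6) is at least as large as (2). It is at most the corresponding sum for the full score vectors.

### 4.3. Region Size of Weighted Peeling

Fix any $\mathbf z\in[0,\infty)^m$. As in Step 4, each dimension with $\hat q_j>z_j$ has removed mass $b$ from the set $\{\mathbf B\not\le\mathbf z\}$. No mass is removed twice, so for $b\ge0$,

$$b\,\big|\{j:\hat q_j>z_j\}\big|\le\mu_n(\mathbf B\not\le\mathbf z).\tag{7}$$

This counting argument is known in social choice, where it places the outcome of veto by consumption in the proportional veto core (Moulin, 1981; Ianovski and Kondratev, 2021). Here the dimensions play the role of the voters.

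**Theorem 3** *Let $\theta=1-m\omega/\epsilon>0$. Let $\bar P$ be the mixture of the laws of $\mathbf B^{(1)},\dots,\mathbf B^{(n)}$ with weights $\tilde w^{(i)}/(1-\omega)$, and let $\mathbf q$ be $D$-regular for $\bar P$. Under arbitrary dependence between the calibration instances, `WPeel` satisfies*

$$\mathsf E\left[\frac{\mathsf s(\hat{\mathbf q})}{\mathsf s(\mathbf q)}\right]\le\mathsf E\left[\frac1m\sum_{j=1}^m\frac{\hat q_j}{q_j}\right]\le\int_0^1D(\theta t)\,dt.$$

*If the signed calibration residuals share a log-concave law, then every $\mathbf q\in(0,\infty)^m$ with error at most $\epsilon$ satisfies*

$$\mathsf E\left[\frac{\mathsf s(\hat{\mathbf q})}{\mathsf s(\mathbf q)}\right]\le1+\frac{2+2\log(1/\theta)}{\log(1/\epsilon)}.$$

*For $\omega\le\epsilon/(2m)$, the right-hand side is at most $1+3.4/\log(1/\epsilon)$.*

**Proof** The first inequality is AM–GM. Let $J$ be uniform on $\{1,\dots,m\}$ and independent of the data. Take expectations in (7) with $\mathbf z=D(\theta t)\mathbf q$. Using (3) and $mb=\theta\epsilon$,

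$$\mathsf P\big(\hat q_J/q_J>D(\theta t)\big)\le\frac{(1-\omega)\theta t\epsilon}{mb}\le t.$$

The $(1-t)$-quantile of $\hat q_J/q_J$ is therefore at most $D(\theta t)$, and integrating over $t$ gives the second inequality. Substituting (4) gives the log-concave bound. Finally, $2+2\log2<3.4$. ■

## 5. Exact Minimax Factors

Let $\mathcal Q_D$ consist of the pairs $(P,\mathbf q)$ in which $P$ has continuous marginals and $\mathbf q$ is $D$-regular for $P$. For $1\le g\le m$, define

$$C_g=\Big[D(1/g)^{m-g}\prod_{k=1}^gD(k/g)\Big]^{1/m}.$$

**Theorem 4** *Let $D$ be a profile such that $\log D$ is convex. For every $m$, the smallest worst-case factor on $\mathcal Q_D$ is*

1. *$D(1/m)$ among margin-valid predictors, attained by `nmtCP`;*
2. *$\max_{g\le m}C_g$ among max-rank-valid predictors, attained by `WMax-Rank`;*
3. *$C_m$ among rank-valid predictors, attained by `WPeel`.*

*Attainment holds for all weights with $\omega\to0$.*

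The proof is in Appendix A. For parts 2 and 3, it encodes one sample in finitely many ways that the guarantee cannot distinguish. The predictor must then cover the test instance under all encodings at once. In these examples the reference $\mathbf q$ is arbitrarily close in size to the smallest hyperrectangle with error at most $\epsilon$.

Monotonicity of $D$ gives $C_m\le\exp\int_0^1\log D(t)\,dt$, which does not depend on $m$. Table 1 evaluates the three factors for polynomial tails.

**Table 1:** Minimax factors for $D(t)=t^{-\gamma}$.

| Guarantee | Exact factor | As $m\to\infty$ | $m=100$, $\gamma=1$ |
|---|---|---|---|
| Margin-valid | $m^\gamma$ | $m^\gamma$ | 100 |
| Max-rank-valid | $(\max_{g\le m} g^m/g!)^{\gamma/m}$ | $m^{\gamma-o(1)}$ | 14.2 |
| Rank-valid | $(m^m/m!)^{\gamma/m}$ | $e^\gamma$ | 2.63 |

Appendix A also shows that `nmtCP` and `WMax-Rank` have factor at most $D(1/m)$ for every profile. By (4), the Laplace bound of Theorem 1 is thus sharp up to a factor $2+o(1)$ over log-concave residuals with continuous marginals.

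The examples for parts 2 and 3 have gaps in their marginal supports. The next result concerns a smoother class. Let $\mathcal E_\gamma$ consist of the pairs $(P,\mathbf q)$ with $\mathbf q\in(0,\infty)^m$ and $\mathrm{err}_P(\mathbf q)\le\epsilon$, where $P$ is the law of $(G_j(X_j))_{j\le m}$ and the following conditions hold.

- The copula is an extreme-value copula. That is, $\mathsf P(\mathbf X\ge\mathbf x)=e^{-\ell(\mathbf x)}$, where $\ell$ is convex and homogeneous of degree one, with $\max_jx_j\le\ell(\mathbf x)\le\sum_jx_j$. We require $\ell$ to be differentiable on $(0,\infty)^m$.
- Each $G_j:(0,\infty)\to(0,\infty)$ is strictly decreasing, and $x^\gamma G_j(x)$ is non-decreasing. In particular, $G_j$ is continuous.

**Theorem 5** *For $\gamma>0$, the smallest worst-case factor on $\mathcal E_\gamma$ among rank-valid predictors is*

$$\max_{1\le k\le m}(m/k)^{\gamma k/m}\le e^{\gamma/e}.$$

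*`WPeel` attains it if $\omega\to0$ and $L\to\infty$. Under the same conditions, its factor is at most one on the max-stable subclass $G_j(x)=c_jx^{-\gamma}$.*

Finally, the excess of order $1/\log(1/\epsilon)$ in Theorem 3 cannot be avoided.

**Proposition 6** *Let $m\ge2$, and consider all pairs $(P,\mathbf q)$ with log-concave signed residuals and $\mathrm{err}_P(\mathbf q)\le\epsilon$. Every sequence of rank-valid predictors has worst-case factor at least*

$$(1-\epsilon)\left(1+\frac{\log(1+\sqrt{1-\epsilon})}{\log(1/\epsilon)}\right)^{1/3},$$

*which equals $1+(\tfrac13\log2+o(1))/\log(1/\epsilon)$ as $\epsilon\to0$.*

Appendix B proves both statements.

## 6. Discussion

The bounds (1) and (2) promise nominal coverage for many non-exchangeable laws, and a predictor pays for these promises even on i.i.d. data. In the setting of Theorem 4, `WMax-Rank` is already optimal for its guarantee, and no allocation rule satisfying (1) improves on the worst case of `nmtCP`. The second statement is in the spirit of the admissibility of Bonferroni correction under arbitrary dependence (Vovk et al., 2022).

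Theorem 1 defeats both guarantees with the same distribution. Choosing between `WDCP-MT` and `WMax-Rank` according to the dependence structure therefore does not avoid the loss. A block of dependent outputs makes Boole's inequality wasteful, while a small minority of independent outputs forces a common rank threshold far into the tail. Peeling lets the dependent dimensions pool their budgets, because each continues where the others stopped.

These comparisons concern worst cases, and we report no experiments. `WPeel` is not always smaller than `WDCP-MT` or `WMax-Rank`. In particular, it reserves weight $m\omega$ for the test instance, which matters when the effective calibration size is small. Its coverage-gap bound is also weaker than (2), as Theorem 1 shows it must be. Our lower bounds do not apply to predictors that promise validity only for exchangeable score vectors.

## 7. Conclusion

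The statistic in which a coverage-gap bound is stated determines how small the regions can be. For log-concave residuals, dimension-wise scores and maximum ranks each cost a worst-case factor of order $\log m$ per side. Rank vectors cost a factor that is bounded in $m$, and weighted peeling attains it up to a constant in the excess as $\epsilon\to0$. Over the classes $\mathcal Q_D$ and $\mathcal E_\gamma$, weighted peeling is exactly minimax for its guarantee.

Open questions include the exact minimax constants over log-concave laws and the extension of Theorem 5 to non-differentiable $\ell$.

## Appendix A. Proof of Theorem 4

### A.1. Upper Bounds

Fix $(P,\mathbf q)\in\mathcal Q_D$, and let $\rho_1\ge\dots\ge\rho_m$ be the sorted ratios $\hat q_j/q_j$. For a fixed set $F$, the variable $\mu_n(F)$ has mean $(1-\omega)P(F)$ and variance at most $\omega$. It therefore converges to $P(F)$ in probability. We write *whp* for "with probability tending to one".

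*`nmtCP`.* For $t<1/m$, (3) gives $\mu_n(B_j>D(t)q_j)\le b$ whp for all $j$. Hence $\rho_1\le D(t)$ whp. Letting $t\uparrow1/m$ bounds the factor by $D(1/m)$.

*`WPeel`.* For $t<k/m$, (3) gives $\mu_n(\mathbf B\not\le D(t)\mathbf q)<kb$ whp. By (7), $\rho_k\le D(t)$ whp. Letting $t\uparrow k/m$ for each $k$ bounds the factor by $C_m$.

*`WMax-Rank`.* Let $\bar F_j(z)=P(B_j>z)$, so that $U_j=\bar F_j(B_j)$ is uniform. The function $h(u)=P(\min_jU_j\le u)$ is continuous and satisfies $u\le h(u)\le mu$. Let $u_0$ be the smallest solution of $h(u_0)=\epsilon$, and put $a=u_0/\epsilon\in[1/m,1]$.

Take $0<u<u'<u_0$, and let $N_j(u)=|\{i\le n:U_j^{(i)}>u\}|$. The instances with $\min_jU_j^{(i)}>u'$ carry weight at least $1-\epsilon$ whp, and their maximum ranks are at most $\max_jN_j(u')$. By the law of large numbers, whp,

$$\hat r+1\le\max_jN_j(u')+1\le\min_jN_j(u).$$

Consequently $\bar F_j(\hat q_j)>u$ whp for all $j$.

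For $t\le1$, let $S_t=\{j:\bar F_j(D(t)q_j)\ge u_0\}$. By the preceding paragraph, $\hat q_j\le D(t)q_j$ whp for $j\notin S_t$. For $j\in S_t$, the event $\{U_j\le u_0\}$ lies in $\{B_j>D(t)q_j\}$ up to a null set. If $|S_t|\ge k\ge1$, then (3) and Boole's inequality give

$$u_0\le t\epsilon\qquad\text{and}\qquad\epsilon=h(u_0)\le t\epsilon+(m-k)u_0.$$

Thus $\rho_k\le D(t)$ whp whenever $t<\max\{a,1-(m-k)a\}$. The $m$th power of the factor for this pair is therefore at most

$$\prod_{l=0}^{m-1}D\big(\max\{a,1-la\}\big).\tag{8}$$

For every profile, (8) is at most $D(1/m)^m$. On each interval $1/(g+1)\le a\le1/g$, every argument of $D$ in (8) is an affine function of $a$. If $\log D$ is convex, (8) is therefore largest at some $a=1/g$, where it equals $C_g^m$.

### A.2. Lower Bound for Margin-Valid Predictors

From now on, $\delta\in(0,1)$ is small enough that $(1+2\delta)\epsilon\le1/2$.

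Let all $m$ scores equal $G(U)$, where $U$ is uniform and $G(u)=(1-\delta u)D(u/\epsilon)$. The function $G$ is strictly decreasing, and $G(U)>D(t)$ implies $U<t\epsilon$. Hence $\mathbf q=\mathbf 1$ is $D$-regular.

Fix the seed and put $u_j=\bar F_j(\hat q_j)$. We use the classical coupling that makes Boole's inequality sharp (Fréchet, 1935). For an independent uniform $V$, set

$$B_j^{(n+1)}=G\Big(\big(V-\textstyle\sum_{l<j}u_l\big)\bmod1\Big).$$

Given the calibration scores, each test score has the law of $G(U)$, so margin-validity applies. The conditional error probability is $\min\{1,\sum_ju_j\}$. By Markov's inequality, $\sum_ju_j<(1+\delta)\epsilon$ with probability at least $\delta/(1+\delta)$. This remains true after averaging over the seed.

On this event, $\hat q_j\ge G(u_j+\delta\epsilon/m)$, and Jensen's inequality gives

$$\mathsf s(\hat{\mathbf q})\ge(1-\delta)\,D\big((1+2\delta)/m\big).$$

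The probability bound does not depend on $n$, so the worst-case factor is at least this value. Letting $\delta\to0$ proves part 1.

### A.3. Switching Between Encodings

Let $\mathbf W^{(1)},\dots,\mathbf W^{(n+1)}$ be i.i.d. in $(0,\infty)^g$, and put

$$H(\mathbf u)=\mathsf P(W_k<u_k\text{ for some }k).$$

An *encoding* $\tau$ consists of a surjection $\kappa_\tau:\{1,\dots,m\}\to\{1,\dots,g\}$ and strictly decreasing maps $G_{\tau,j}:(0,\infty)\to(0,\infty)$. It produces the scores $B_j=G_{\tau,j}(W_{\kappa_\tau(j)})$. Let $\hat{\mathbf q}^\tau$ be the thresholds computed from the encoded calibration data, using the same seed for all $\tau$.

**Lemma 7** *Fix a finite family of encodings. Suppose that the predictor is max-rank-valid, or that it is rank-valid and all $\kappa_\tau$ coincide. Then, with probability at least $\delta/(1+\delta)$, there is $\mathbf u\in[0,\infty)^g$ with $H(\mathbf u)<(1+\delta)\epsilon$ such that*

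$$\hat q_j^\tau\ge G_{\tau,j}(w)\qquad\text{for all }\tau,\ j,\text{ and }w>u_{\kappa_\tau(j)}.\tag{9}$$

**Proof** Fix the seed. Let $u_k$ be the largest value of $\sup\{w:G_{\tau,j}(w)>\hat q_j^\tau\}$ over all $(\tau,j)$ with $\kappa_\tau(j)=k$, where $\sup\emptyset=0$. Then (9) holds, and $\mathbf u$ is independent of $\mathbf W^{(n+1)}$.

Let $\tau^*$ be the first encoding under which the test instance is missed, or the first in the family if there is none. Encode all $n+1$ instances with $\tau^*$. The maximum ranks are the same under every encoding, and so are the rank vectors if the $\kappa_\tau$ coincide. They are therefore exchangeable under $\tau^*$, and the error probability is at most $\epsilon$.

If $W_k^{(n+1)}<u_k$ for some $k$, the test instance is missed under some encoding, and hence under $\tau^*$. Thus $\mathsf E[H(\mathbf u)]\le\epsilon$. Apply Markov's inequality and average over the seed. The vector $\mathbf u$ is finite whenever $H(\mathbf u)<1$. ■

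We use the lemma as follows. Give each encoding a reference vector $\mathbf q^\tau$. Suppose that, on the event of the lemma, some $\tau$ always satisfies $\mathsf s(\hat{\mathbf q}^\tau)\ge c\,\mathsf s(\mathbf q^\tau)$. Since the family is finite and independent of $n$, the probabilities of these events cannot all tend to zero. The worst-case factor is then at least $c$.

### A.4. Lower Bounds for the Two Rank Guarantees

*Step 1: the dependence structure.* Fix $g\le m$. Let $K$ be uniform on $\{1,\dots,g\}$, let $V$ be an independent uniform variable on $(0,1)$, and set $W_k=V+\mathbf 1\{K\ne k\}$.

Suppose that $0\le z_1\le\dots\le z_g$ and $H(\mathbf z)\le1/2$. We claim that

$$H_k:=\mathsf P(W_l<z_l\text{ for some }l\le k)\le\frac kg\,H(\mathbf z).\tag{10}$$

Put $x=(z_g-1)^+$. Conditioning on $K$ gives $H(\mathbf z)=\frac1g\sum_lp_l$, where $p_l=\min\{1,\max\{z_l,x\}\}$ is non-decreasing in $l$. In particular, $x\le H(\mathbf z)\le1/2$.

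If $z_k\le1$, then $H_k=\frac1g\sum_{l\le k}z_l\le\frac1g\sum_{l\le k}p_l$, which gives (10). If $z_k>1$, then $p_l=1$ for $l>k$, whereas the event defining $H_k$ has probability at most $x$ given $K=l$. Hence

$$H_k\le H(\mathbf z)-\frac{g-k}{g}(1-x)\le H(\mathbf z)-\frac{g-k}{g}H(\mathbf z),$$

which again gives (10). By symmetry, the claim holds for unsorted $\mathbf z$ once the coordinates are taken in increasing order of $z_k$.

*Step 2: a finite grid.* Every $\mathbf u$ with $H(\mathbf u)<(1+\delta)\epsilon$ lies in $[0,3/2]^g$, and $H$ is uniformly continuous on $[0,2]^g$. Rounding strictly upwards on a fine grid therefore gives a finite set $\mathcal Z$ with two properties. Every such $\mathbf u$ lies strictly below some $\mathbf z\in\mathcal Z$ in each coordinate, and every $\mathbf z\in\mathcal Z$ has $H(\mathbf z)\le(1+2\delta)\epsilon$.

*Step 3: the encodings.* For $\mathbf z\in\mathcal Z$, choose a permutation $\pi$ with $z_{\pi(1)}\le\dots\le z_{\pi(g)}$. Assign $m-g+1$ output dimensions to coordinate $\pi(1)$ and one to each other coordinate. If $g=m$, use the identity assignment for every $\mathbf z$.

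Put $t_k=(1+2\delta)k/g$. The dimensions assigned to $\pi(k)$ use the strictly decreasing map

$$w\mapsto(1-\delta+\delta e^{-w})\cdot\begin{cases}D(t_k),&w\le z_{\pi(k)},\\1,&w>z_{\pi(k)}.\end{cases}$$

The resulting marginals are continuous. A score exceeds $D(t)$ only if $W_{\pi(k)}\le z_{\pi(k)}$ for some $k$ with $t_k<t$. For the largest such $k$, (10) bounds the probability of this union by $t_k\epsilon<t\epsilon$. Thus $\mathbf q=\mathbf 1$ is $D$-regular. As in Appendix A.2, all scores exceed $1-\delta$, so no vector with error at most $\epsilon$ has size below $1-\delta$.

*Step 4: conclusion.* Lemma 7 applies to max-rank-valid predictors for every $g$, and to rank-valid predictors for $g=m$. On its event, take the encoding $\tau$ of a grid point $\mathbf z$ strictly above $\mathbf u$. By (9) with $w=z_{\pi(k)}$,

$$\mathsf s(\hat{\mathbf q}^\tau)\ge(1-\delta)\Big[D(t_1)^{m-g}\prod_{k=1}^gD(t_k)\Big]^{1/m}.$$

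The right-hand side tends to $C_g$ as $\delta\to0$. This proves parts 2 and 3. ■

## Appendix B. Proofs of Theorem 5 and Proposition 6

Put $\lambda=-\log(1-\epsilon)$ and $\lambda_\delta=-\log(1-(1+\delta)\epsilon)$.

### B.1. Upper Bound in Theorem 5

*Step 1: the optimal direction.* Let $\mathbf x^*$ maximise $\sum_j\log x_j$ subject to $\ell(\mathbf x)\le1$. Then $\ell(\mathbf x^*)=1$ and $0<x_j^*\le1$. The Lagrange condition and Euler's identity give $x_j^*\,\partial_j\ell(\mathbf x^*)=1/m$. Convexity yields the proportional fairness inequality (cf. Kelly, 1997)

$$\frac1m\sum_j\frac{x_j}{x_j^*}\le\ell(\mathbf x)\qquad\text{for all }\mathbf x\ge0.\tag{11}$$

*Step 2: peeling follows this direction.* Fix $0<\lambda'<\lambda$. We show that whp

$$\hat q_j\le G_j(\lambda'x_j^*)\qquad\text{for all }j.\tag{12}$$

For small $\eta>0$, let $v_l=\lambda'(1+\eta)^{l-N}$ for $0\le l\le N$, with $N$ so large that $v_0\le\eta$. Define

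$$F_{0,j}=\{X_j<v_0x_j^*\},\qquad F_{l,j}=\{\mathbf X\ge v_{l-1}\mathbf x^*,\ X_j<v_lx_j^*\}\quad(l\ge1).$$

Then $P(F_{0,j})\le\eta$. Differentiability gives $\ell(\mathbf x^*+\eta x_j^*\mathbf e_j)=1+(1+o(1))\eta/m$ as $\eta\to0$. Hence, uniformly in $l\ge1$ and $j$,

$$P(F_{l,j})=e^{-v_{l-1}}-e^{-v_{l-1}\ell(\mathbf x^*+\eta x_j^*\mathbf e_j)}\le\frac{1+o(1)}m\,e^{-v_{l-1}}(v_l-v_{l-1}).$$

These bounds form a Riemann sum with limit $(1-e^{-\lambda'})/m<\epsilon/m$. Fix $\eta$ so small that $\sum_{l=0}^N\max_jP(F_{l,j})<\epsilon/m$.

Let $\hat p_l=\max_j\mu_n(F_{l,j})$, identifying $\mathbf X$ with its score vector. Divide the rounds into phases $l=0,\dots,N$, where phase $l$ has $\lceil\hat p_lL/b\rceil$ rounds. We show by induction that all mass remaining after phase $l$ lies in $\{\mathbf X\ge v_l\mathbf x^*\}$.

At the start of phase $l$, the remaining mass in $\{X_j<v_lx_j^*\}$ lies in $F_{l,j}$, so it is at most $\hat p_l$. The former set equals $\{B_j>G_j(v_lx_j^*)\}$, and by (P1) and (P3) the phase empties it. This completes the induction.

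The phases need at most $L\sum_l\hat p_l/b+N+1$ rounds. This is at most $L$ whp, because $L\to\infty$ and $b\to\epsilon/m$. Thus (12) holds.

*Step 3: comparison with $\mathbf q$.* Let $x_j=\sup\{x:G_j(x)>q_j\}$, with $\sup\emptyset=0$. The condition $\mathrm{err}_P(\mathbf q)\le\epsilon$ implies $\ell(\mathbf x)\le\lambda$. By (11), the numbers $y_j=x_j/(\lambda x_j^*)$ have sum at most $m$.

Continuity gives $q_j\ge G_j(\max\{1,y_j\}\lambda x_j^*)$. Since $x^\gamma G_j(x)$ is non-decreasing, (12) yields

$$\hat q_j/q_j\le(\lambda/\lambda')^\gamma\max\{1,y_j\}^\gamma.$$

If exactly $k\ge1$ of the $y_j$ exceed one, their product is at most $(m/k)^k$ by AM–GM. If none does, the product of the maxima is one. Letting $\lambda'\uparrow\lambda$ proves the upper bound.

If $G_j(x)=c_jx^{-\gamma}$, then $q_j=G_j(x_j)$, so $\hat q_j/q_j\le(\lambda/\lambda')^\gamma y_j^\gamma$. Since $\prod_jy_j\le1$, the factor is at most one.

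### B.2. Lower Bound in Theorem 5

Apply Lemma 7 with $g=m$, the identity assignment, and independent standard exponential $W_j$. Fix $k\le m$ and $0<\beta<\gamma$. For each set $S$ of $k$ dimensions, use the encoding $G_j(w)=w^{-\gamma}$ on $S$ and $G_j(w)=w^{-\beta}$ elsewhere.

As reference, take $q_j=G_j((1-\delta)\lambda/k)$ on $S$ and $q_j=G_j(\delta\lambda/m)$ elsewhere. These arguments sum to at most $\lambda$, so the pair belongs to $\mathcal E_\gamma$.

On the event of the lemma, $\sum_ju_j<\lambda_\delta$. Let $S$ index the $k$ smallest $u_j$, whose mean is less than $\lambda_\delta/m$. By (9) and AM–GM,

$$\prod_j\frac{\hat q_j}{q_j}\ge\left(\frac{(1-\delta)\lambda m}{\lambda_\delta k}\right)^{\gamma k}\left(\frac{\delta\lambda}{m\lambda_\delta}\right)^{\beta(m-k)}.$$

Let $\beta\to0$ and then $\delta\to0$, and maximise over $k$. ■

### B.3. Proof of Proposition 6

Apply Lemma 7 with two independent standard exponential variables. Assign to them fixed groups of $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ dimensions. Each group contains at least $m/3$ dimensions.

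Use two encodings. In each, one group has $G(w)=-\log(1-e^{-w})$ and the other has $G(w)=e^{-w}$. The scores are then the absolute values of repeated copies of a standard Laplace variable and of an independent uniform variable on $[-1,1]$. This residual vector is log-concave. The reference thresholds $\log(1/\epsilon)$ in the Laplace group and $1$ in the uniform group have error $\epsilon$.

On the event of the lemma, $u_1+u_2<\lambda_\delta$. Choose the encoding in which the group with the smaller $u_k$ is the Laplace group. By (9), its thresholds are at least $-\log(1-e^{-\lambda_\delta/2})$, and the other thresholds are at least $e^{-\lambda_\delta}$. As $\delta\to0$, these bounds tend to $\log(1/\epsilon)+\log(1+\sqrt{1-\epsilon})$ and $1-\epsilon$. Dividing by the reference thresholds and taking the geometric mean proves the claim. ■
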